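# Uniform convergence of competing risks regressions without bounded variation: exact minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the right censored competing risks model, the incident regression of a transformed failure time $\psi(X)$ can be estimated at Stone's uniform rate when the observable subdistribution functions are smooth in the covariate and $\psi$ has bounded variation. We determine what is really required of $\psi$. For bounded subdensities, we compute the minimax risk, up to constants, for every integrable $\psi$. Stone's rate is attainable if and only if $\psi$ belongs to an explicit fractional Sobolev space, whereas weighted averages attain it if and only if $\psi$ has bounded variation. The optimal estimator uses several bandwidths at once. For exponential tails, we also find the critical proportion of censoring when time is not truncated.

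**Keywords:** *Competing risks, right censoring, minimax rate, multilevel kernel estimator, K-functional, p-variation.*

**AMS Subject Classification:** *62N02; 62G08; 62G20; 62C20.*

## 1 Introduction

Kernel methods for censored durations with covariates go back to Beran (1981). Their uniform convergence was studied by Dabrowska (1989), Bordes and Gneyou (2011) and Ausset et al. (2019), among others; see Bladt and Furrer (2023) for multi-state models. It is common in this literature to impose smoothness on the observable conditional subdistribution functions, uniformly in time. Such an assumption does not by itself make a regression function smooth.

Let $T_1,\dots,T_m$, $m\ge2$, be positive and possibly dependent failure times, $X$ their minimum, $\eta$ the cause of failure and $Z$ a covariate in $\mathbb R^d$. Given $Z$, the positive censoring time $C$ has a continuous law and is independent of $(X,\eta)$. The data are $n$ independent copies of $(Y,\xi,Z)$, where $Y=\min(X,C)$ and $\xi=\eta\mathbf 1(X\le C)$. For a fixed cause $j$, the incident regression function is

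$$r_\psi(t,z)=\mathbb E[\psi(X)\mathbf 1(X\le t,\eta=j)\mid Z=z].$$

Bordes and Gneyou (2011) estimate it by a Nadaraya–Watson average with inverse censoring weights. For subdistribution functions twice differentiable in $z$, their argument gives the rate $(\log n/n)^{2/(4+d)}$ of Stone (1982). (Their bias term is printed as $h^{2d}$; Taylor's formula gives $h^2$.) The proof integrates by parts and needs their assumption F5, that $\psi$ has bounded variation. This excludes $\psi(x)=\log x$ and negative powers and, unless time is truncated, the mean itself. We ask whether bounded variation is a requirement of the problem or only of the estimator.

General limit theorems for kernel regression (Härdle et al. (1988), Einmahl and Mason (2000), Maillot and Viallon (2007)) control the stochastic term for large classes of $\psi$, but here the difficulty lies in the bias. Minimax rates for whole conditional laws are known under smoothness in total variation (Li et al. (2022)) and, with losses indexed by Hölder test functions, for jointly smooth densities (Tang and Yang (2025)). These assumptions are stronger than smoothness of the distribution function. To our knowledge the question is open even without censoring.

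Let $\beta>0$ be the order of smoothness in $z$, and put

$$\varepsilon=\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)},\qquad \theta=\frac d{2\beta+d},\qquad q=\frac{2\beta+d}{\beta+d}.$$

Our main result (Theorem 4.1) is that, on a bounded time interval and for bounded subdensities, the sup-norm minimax risk of every integrable $\psi$ is of exact order

$$\inf_\phi\big\{\|\psi-\phi\|_{L^1}+\varepsilon\|\phi\|_{W^{\theta,q}}\big\},\tag{1.1}$$

with constants free of $\psi$. Thus Stone's rate $\varepsilon$ is attainable exactly when $\psi\in W^{\theta,q}$. Three further results complete the answer.

- Averages with weights depending on the covariates attain this rate exactly when $\psi$ has bounded variation (Theorem 4.2). Their loss can be a power of $n$.
- Without any density assumption, F5 can be weakened to finite $p$-variation for $p<1+2\beta/d$, and this range is sharp (Theorem 3.2 and Corollary 5.1).
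- For exponential tails and no truncation, the incident moments are estimable at rate $\varepsilon$ exactly when the tail censoring proportion is below $\beta/(2\beta+d)$ (Theorem 4.3).

Several ideas are borrowed. Splitting an integrand into levels treated at different resolutions is the principle of multilevel Monte Carlo (Heinrich and Sindambiwe (1999), Giles (2008)). The link between minimax risks and moduli of continuity is due to Donoho and Liu (1991). Expression (1.1) is Peetre's K-functional, and Lemma 4.1 is modelled on the trace method of interpolation (Bergh and Löfström (1976)). Interpolation with the space BV was studied by Cohen et al. (2003). Smaller bandwidths where probabilities are small appear in Patschkowski and Rohde (2016).

## 2 Definitions and multi-bandwidth estimators

Let $f$ be the density of $Z$. Let $F_X(\cdot|z)$, $G(\cdot|z)$ and $H(\cdot|z)$ be the conditional distribution functions of $X$, $C$ and $Y$, with a bar denoting the survival function. Put $H^{(k)}(t|z)=\mathbb P[Y\le t,\xi=k|Z=z]$ for $0\le k\le m$. Then

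$$r_\psi(t,z)=\int_0^t\frac{\psi(s)}{\bar G(s|z)}\,dH^{(j)}(s|z),\qquad \bar G=e^{-\Lambda},\qquad \Lambda(t|z)=\int_0^t\frac{dH^{(0)}(s|z)}{\bar H(s^-|z)}.\tag{2.1}$$

Except in Theorem 4.3, the time horizon is finite and scaled to be $1$.

Set $\kappa=\log n/n$, $h_l=2^{-l}\kappa^{1/(2\beta+d)}$ and $q'=q/(q-1)=2+d/\beta$. Let $J$ be the largest $l$ with $h_l^d\ge\kappa$. We shall often use the relations

$$h_l^\beta=2^{-l\beta}\varepsilon,\quad \kappa h_l^{-d}=2^{ld}\varepsilon^2,\quad 2^{-Jd/2}\asymp\varepsilon,\quad \varepsilon^{q'}=\kappa,\quad 1+\theta=2/q.\tag{2.2}$$

Let $K$ be a Lipschitz kernel supported by the unit ball, with integral one, whose moments of positive order less than $\beta$ vanish. With $K_h=h^{-d}K(\cdot/h)$, define

$$f_n(z)=\frac1n\sum_{i=1}^nK_{h_0}(z-Z_i),\qquad W_i(z)=\frac{K_{h_0}(z-Z_i)}{nf_n(z)},\qquad H_n^{(k)}(t|z)=\sum_{i=1}^nW_i(z)\mathbf 1(Y_i\le t,\xi_i=k).$$

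Substituting $H_n^{(0)}$ and $\bar H_n=1-\sum_kH_n^{(k)}$ in (2.1) defines $\Lambda_n$. Beran's estimator is $\bar G_n(t|z)=\prod_{s\le t}(1-\Lambda_n(ds|z))$. The estimator of Bordes and Gneyou (2011) is

$$\hat r_n(t,z)=\sum_{i=1}^n W_i(z)\frac{\psi(Y_i)\mathbf 1(Y_i\le t,\xi_i=j)}{\bar G_n(Y_i^-|z)}.\tag{2.3}$$

We approximate $\psi$ by a sum $\psi_0+\dots+\psi_J$ and smooth $\psi_l$ with bandwidth $h_l$. Given $\rho>0$, let $\Psi_z$ be the function

$$\Psi_z^\circ(y,x)=\sum_{l=0}^JK_{h_l}(z-x)\psi_l(y)$$

clipped to $[-\rho/\kappa,\rho/\kappa]$. Our estimator is

$$\tilde r_n(t,z)=\frac1{nf_n(z)}\sum_{i=1}^n\frac{\Psi_z(Y_i,Z_i)\mathbf 1(Y_i\le t,\xi_i=j)}{\bar G_n(Y_i^-|z)},\tag{2.4}$$

set to zero if a denominator vanishes.

The choice of the $\psi_l$ rests on the following norms. We write $\|u\|_p$ for the $L^p[0,1]$ norm, and $\|u\|_V$ for $\sup|u|$ plus the total variation of $u$. For a dyadic interval $I\subset[0,1)$, let $e_I$ equal $1$ on the left half of $I$, $-1$ on the right half and $0$ elsewhere. Add an index $*$ with $e_*=1$ and $|*|=1$. Put

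$$u_I=\int_0^1ue_I,\qquad \|u\|_{(p)}=\Big(\sum_I\frac{|u_I|^p}{|I|}\Big)^{1/p}.$$

Parseval's identity reads $\int uv=\sum_Iu_Iv_I/|I|$.

For $1<q<\infty$ and $0<\theta<1/q$, the Haar characterization of the space $W^{\theta,q}(0,1)$ (Triebel (2010), Chapter 2) states that

$$\|u\|_{W^{\theta,q}}^q:=\int_0^1|u|^q+\int_0^1\!\!\int_0^1\frac{|u(s)-u(t)|^q}{|s-t|^{1+\theta q}}\,ds\,dt\ \asymp\ \sum_I|I|^{1-q-\theta q}|u_I|^q .$$

Our exponents satisfy $\theta q<1$ and $q+\theta q=2$, so $\|\cdot\|_{(q)}$ is an equivalent norm on $W^{\theta,q}$. Finally, let

$$\mathcal K(\delta,\psi)=\inf_\phi\{\|\psi-\phi\|_1+\delta\|\phi\|_{(q)}\},\qquad \mathcal K_V(\delta,\psi)=\inf_\phi\{\|\psi-\phi\|_1+\delta\|\phi\|_V\}.$$

## 3 Strong uniform consistency

Let $\Delta\subset\mathbb R^d$ be compact with nonempty interior, and let $U\supset\Delta$ be bounded, open and convex. The norm $\|\cdot\|_{C^\beta}$ is the maximum of the sup-norms on $U$ of the derivatives of order less than $\beta$ and of the Hölder constants, with exponent $\beta+1-\lceil\beta\rceil$, of those of order $\lceil\beta\rceil-1$. Fix $\gamma\in(0,1)$, $B\ge1$, $L\ge1$ and $\alpha>0$ with $\alpha\le1/|U|\le L$. Our assumptions are as follows.

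**A1.** $\bar H(1|z)\ge\gamma$ for $z\in U$.

**A2.** $f\ge\alpha$ on $U$.

**A3.** $\|f\|_{C^\beta}\le L$ and $\|H^{(k)}(t|\cdot)\|_{C^\beta}\le L$ for $0\le k\le m$ and $t\in[0,1]$.

**A4.** For $z\in U$, $H^{(j)}(\cdot|z)$ has a density on $[0,1]$ bounded by $B$.

For $\beta=2$, A1–A3 are quantitative forms of F1–F3 in Bordes and Gneyou (2011), with a common horizon. Assumption A4 makes $r_\psi$ meaningful for all $\psi\in L^1$, and asks no smoothness of the density. Let $\mathcal P$ be the class of laws satisfying A1–A4, and let

$$R_n(\psi)=\inf_{\hat r}\sup_{P\in\mathcal P}\mathbb E\sup_{z\in\Delta}|\hat r(z)-r_\psi(1,z)|,$$

the infimum being over all estimators.

All statements are for $n\ge n_0$. Unless otherwise stated, $n_0$ and the constants in $\lesssim$ and $\asymp$ depend only on $\beta,d,m,K,\Delta,U,\gamma,\alpha,L,B$.

We use integration by parts in the following form, valid for a finite signed measure $\mu$:

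$$\Big|\int_{[0,t]}u\,d\mu\Big|\le\|u\|_V\sup_s|\mu([0,s])|.\tag{3.1}$$

Write $|u|_p=\sup_{z\in U}(\int_0^1|u|^p\,dH^{(j)}(\cdot|z))^{1/p}$. We call $(\psi_l)_{0\le l\le J}$ a *decomposition of $\psi$ of cost $\rho$* if $|\psi-\sum_l\psi_l|_1\le\rho$ and

$$\sum_lh_l^\beta\|\psi_l\|_V\le\rho,\qquad \kappa\sum_lh_l^{-d}|\psi_l|_2^2\le\rho^2.\tag{3.2}$$

**Lemma 3.1** *Let $\mathbb T$ be $[0,1]$ or $[0,\infty)$, and assume A3 for all $t\in\mathbb T$. Fix $k\in\{0,\dots,m\}$ and assume (3.2), with the norms computed on $\mathbb T$ and for $H^{(k)}$. Put $S_n(t,z)=n^{-1}\sum_i\Psi_z(Y_i,Z_i)\mathbf 1(Y_i\le t,\xi_i=k)$. With probability at least $1-n^{-3}$,*

$$\sup_{t\in\mathbb T,\,z\in\Delta}\Big|S_n(t,z)-f(z)\int_0^t\sum_l\psi_l\,dH^{(k)}(\cdot|z)\Big|\lesssim\rho .$$

**Proof.** For $l\le l'$ we have $\int|K_{h_l}K_{h_{l'}}|\lesssim h_l^{-d}=2^{-d(l'-l)/2}(h_lh_{l'})^{-d/2}$. Put $x_l=h_l^{-d/2}|\psi_l|_2$. The Cauchy–Schwarz inequality, applied given $Z$, yields

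$$\mathbb E\big[\Psi_z^\circ(Y,Z)^2\mathbf 1(Y\in\mathbb T,\xi=k)\big]\lesssim\sum_{l,l'}2^{-d|l-l'|/2}x_lx_{l'}\lesssim\sum_lx_l^2\le\rho^2/\kappa.\tag{3.3}$$

Since $|\Psi_z^\circ-\Psi_z|\le(\kappa/\rho)(\Psi_z^\circ)^2$, clipping changes the expectation by $O(\rho)$.

Before clipping, the bias of level $l$ is $\int_0^t\psi_l\,d\mu_l$, where

$$\mu_l([0,s])=\big(K_{h_l}*(fH^{(k)}(s|\cdot))\big)(z)-f(z)H^{(k)}(s|z)=O(h_l^\beta)$$

by A3 and Taylor's formula. By (3.1) and (3.2), the total bias is $O(\rho)$.

It remains to bound $S_n-\mathbb ES_n$. The map $z\mapsto\Psi_z$ is Lipschitz in sup-norm, with constant

$$\lesssim\sum_lh_l^{-d-1}\sup|\psi_l|\le\rho n^{d+1+\beta}.$$

Up to an error $O(\rho)$, we may therefore restrict $z$ to a net whose size is polynomial in $n$.

Treat the positive and negative parts of $\Psi_z$ separately, so that the sums are monotone in $t$. Using quantiles of $Y$, choose $O(n)$ initial intervals of $\mathbb T$, open or closed on the right, such that each $[0,t]$ lies between two of them whose difference has probability at most $1/n$. Restricting to these intervals costs at most $\rho/(n\kappa)\le\rho$.

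For a fixed point and interval, (3.3) and Bernstein's inequality bound the probability of a deviation above $x\rho$ by $2n^{-cx}$, for $x\ge1$. A union bound with $x$ a large constant ends the proof. $\square$

With $\psi_0=1$ and the indicator removed, the same proof gives $\sup_\Delta|f_n-f|\lesssim\varepsilon$. The bound on $S_n-\mathbb ES_n$ uses no moment condition on $K$, so it also holds for $|K|$.

The next lemma is a standard stability property of the product integral (see Gill and Johansen (1990)). We prove it because our weights may be negative.

**Lemma 3.2** *Consider a model without covariate in which $\bar H(1)\ge\gamma$. Let $H_n^{(k)}$, $0\le k\le m$, be right-continuous step functions on $[0,1]$, null at $0$, with variation at most $v$ and $\sup|H_n^{(k)}-H^{(k)}|\le\delta$. If $\delta$ is small enough, then $\bar G_n\ge\gamma/2$ and*

$$\|1/\bar G_n\|_V\lesssim1,\qquad \sup|1/\bar G_n-1/\bar G|\lesssim\delta.$$

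*The constants and the threshold for $\delta$ depend only on $\gamma,v,m$.*

**Proof.** For small $\delta$ we have $\bar H_n\ge\gamma/2$, so $\Lambda_n$ has variation at most $2v/\gamma$. Hence $|\bar G_n|\le e^{2v/\gamma}$, and $d\bar G_n=-\bar G_n(s^-)\,d\Lambda_n$ gives $\|\bar G_n\|_V\lesssim1$. By (3.1),

$$\Lambda_n(t)-\Lambda(t)=\int_0^t\frac{d(H_n^{(0)}-H^{(0)})}{\bar H(s^-)}+\int_0^t\Big(\frac1{\bar H_n(s^-)}-\frac1{\bar H(s^-)}\Big)dH_n^{(0)}=O(\delta).$$

As $\bar G$ is continuous, monotone and at least $\gamma$, a second use of (3.1) gives

$$\frac{\bar G_n(t)}{\bar G(t)}-1=\int_0^t\frac{\bar G_n(s^-)}{\bar G(s)}\,d(\Lambda-\Lambda_n)(s)=O(\delta).$$

All the claims follow. $\square$

**Theorem 3.1** *Assume A1–A3, and build (2.4) from a decomposition of $\psi$ of cost $\rho$. With probability at least $1-n^{-2}$,*

$$\sup_{t\le1,\,z\in\Delta}|\tilde r_n(t,z)-r_\psi(t,z)|\lesssim\rho.\tag{3.4}$$

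*After $\tilde r_n$ is clipped at $\pm5\rho/(\gamma\varepsilon)$, the bound also holds in mean.*

**Proof.** First apply Lemma 3.1 to each cause, with the single function $\psi_0=1$ and cost $\max(1,\sup|K|)\,\varepsilon$. By (2.2), no clipping occurs. Together with A2 and the remarks after that lemma, this gives

$$|f_n-f|+|H_n^{(k)}-H^{(k)}|\lesssim\varepsilon,\qquad \sum_i|W_i(z)|\lesssim1,$$

uniformly on $[0,1]\times\Delta$. Put $u_n(s)=1/(f_n(z)\bar G_n(s^-|z))$ and $u(s)=1/(f(z)\bar G(s|z))$. Lemma 3.2 gives $\|u_n\|_V\lesssim1$ and $\sup|u_n-u|\lesssim\varepsilon$.

Next apply Lemma 3.1 to the given decomposition. With $S(t,z)=f(z)\int_0^t\psi\,dH^{(j)}(\cdot|z)$, we get $\sup|S_n-S|\lesssim\rho$. Therefore, by (3.1),

$$|\tilde r_n-r_\psi|=\Big|\int_0^tu_n\,d(S_n-S)+\int_0^t(u_n-u)\,dS\Big|\lesssim\rho+\varepsilon|\psi|_1 .$$

By (2.2) and (3.2), $|\psi_l|_2\le2^{-ld/2}\rho/\varepsilon$, so $|\psi|_1\le5\rho/\varepsilon$. This proves (3.4). It also shows that $|r_\psi|\le5\rho/(\gamma\varepsilon)$. After clipping, the exceptional event thus contributes $O(n^{-2}\rho/\varepsilon)=O(\rho)$ to the mean. $\square$

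Taking $\psi_0=\psi$ and $\rho$ a suitable multiple of $\varepsilon\|\psi\|_V$ recovers the known result for (2.3). Better decompositions are available.

**Lemma 3.3** *(i) Under A4, every nonzero $\psi\in L^1$ has a decomposition of cost $\lesssim\mathcal K(\varepsilon,\psi)$.*

*(ii) Let $\psi$ have finite $p$-variation, with $p\ge1$ and $p\ne1/\theta$. Without A4, it has a decomposition of cost $O(\varepsilon^{\min(1,1/(p\theta))})$, with a constant that also depends on $\psi$ and $p$.*

*Neither decomposition depends on the underlying law.*

**Proof.** (i) Choose $\phi$ with $\|\psi-\phi\|_1+\varepsilon A\le2\mathcal K(\varepsilon,\psi)$, where $A=\|\phi\|_{(q)}$. If $A=0$, take all $\psi_l=0$. Otherwise $|\phi_I|\le A$ for every $I$. For $l\ge0$, define the finite set

$$\mathcal I_l=\{I:\ 2^{-(l+1)(\beta+d)}<|\phi_I|/A\le2^{-l(\beta+d)}\}$$

and the function $\psi_l=\sum_{I\in\mathcal I_l}\phi_Ie_I/|I|$.

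On $\mathcal I_l$ we have $2^{-l\beta}\lesssim(|\phi_I|/A)^{q-1}$ and $2^{ld}\le(|\phi_I|/A)^{q-2}$. Since $\|e_I\|_V\le5$, it follows that

$$\sum_{l\ge0}2^{-l\beta}\|\psi_l\|_V\lesssim A^{1-q}\sum_I\frac{|\phi_I|^q}{|I|}=A,\qquad \sum_{l\ge0}2^{ld}\|\psi_l\|_2^2\le A^{2-q}\sum_I\frac{|\phi_I|^q}{|I|}=A^2 .$$

In particular $\phi=\sum_{l\ge0}\psi_l$ in $L^2$, and $\sum_{l>J}\|\psi_l\|_2\lesssim2^{-Jd/2}A\lesssim\varepsilon A$. Now use (2.2) and the bound $|u|_p\le B\|u\|_p$ given by A4.

(ii) Let $w(t)$ be the supremum of $\sum_i|\psi(t_{i+1})-\psi(t_i)|^p$ over subdivisions of $[0,t]$. We may assume $w(1)=1$. Then $|\psi(t)-\psi(s)|^p\le w(t)-w(s)$ for $s<t$.

The level sets of $\lfloor Nw\rfloor$ are at most $N+1$ intervals. On each of them, let $\phi_N$ equal one of the values that $\psi$ takes there. Then $\sup|\psi-\phi_N|\le N^{-1/p}$, and Hölder's inequality bounds the variation of $\phi_N$ by $N^{1-1/p}$.

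Take $N_l=\lceil2^{l(\beta+d/2)}\rceil$, $\psi_0=\phi_{N_0}$ and $\psi_l=\phi_{N_l}-\phi_{N_{l-1}}$ for $l\ge1$. Since $N_l^\theta\asymp2^{ld/2}$ and $N_l^{1-\theta}\asymp2^{l\beta}$,

$$h_l^\beta\|\psi_l\|_V+(\kappa h_l^{-d})^{1/2}|\psi_l|_2=O(\varepsilon N_l^{\theta-1/p}),\qquad \sup|\psi-\phi_{N_J}|=O(\varepsilon N_J^{\theta-1/p}).$$

Sum over $l\le J$ and use $N_J^\theta\asymp1/\varepsilon$. $\square$

**Theorem 3.2** *(i) Under A1–A4, for every $\psi\in L^1$ there are estimators (2.4) such that*

$$\sup_{t\le1,\,z\in\Delta}|\tilde r_n(t,z)-r_\psi(t,z)|=O(\mathcal K(\varepsilon,\psi))\quad a.s.$$

*Moreover $R_n(\psi)\lesssim\mathcal K(\varepsilon,\psi)$.*

*(ii) Under A1–A3 alone, let $\psi$ have finite $p$-variation. The same supremum can be made $O(\varepsilon)$ if $p<1+2\beta/d$, and $O(\kappa^{\beta/(pd)})$ if $p>1+2\beta/d$. This holds almost surely and, after clipping, in mean uniformly over the model.*

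**Proof.** Combine Theorem 3.1, Lemma 3.3 and the Borel–Cantelli lemma. $\square$

## 4 Optimality of the rates

Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ equal to $1$ for $|z|\le1/2$ and to $0$ for $|z|\ge1$. The next lemma extends a perturbation of the conditional density at one covariate value to all values, while respecting A3 and keeping the perturbation hard to detect.

**Lemma 4.1** *Let $|g|\le1$ and $\|g\|_{(q')}\le\varepsilon$. There is a function $D:[0,1]\times\mathbb R^d\to[-1,1]$ with $D(\cdot,0)=g$ and $D(\cdot,z)=0$ for $|z|\ge h_0$, such that*

$$\iint D^2\,dt\,dz\lesssim\kappa,\qquad \sup_t\Big\|\int_0^tD(s,\cdot)\,ds\Big\|_{C^\beta(\mathbb R^d)}\lesssim1 .$$

**Proof.** For a dyadic interval $I$, let $\bar g_I$ be the average of $g$ on $I$, and put

$$\omega_I=\sup_{t\in I}\Big|\int_{I\cap[0,t]}(g-\bar g_I)\Big|.$$

Taking $t$ at the midpoint shows that $|g_I|\le2\omega_I$. The primitive of $g_{I'}e_{I'}/|I'|$ is supported by $I'$ and bounded by $|g_{I'}|$. Expanding $g-\bar g_I$ on $I$ therefore gives

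$$\omega_I\le\sum_{k\ge0}\max\{|g_{I'}|:\ I'\subset I,\ |I'|=2^{-k}|I|\}.$$

By Minkowski's inequality,

$$\Big(\sum_I\frac{\omega_I^{q'}}{|I|}\Big)^{1/q'}\le\sum_{k\ge0}2^{-k/q'}\|g\|_{(q')}\lesssim\varepsilon.\tag{4.1}$$

For $0\le l\le J$, start from $[0,1)$ and keep bisecting any interval with $\omega_I>h_l^\beta$. This stops, because $\omega_I\le2|I|$. Let $v_l$ equal the average of $g$ on each resulting cell. Put $v_{-1}=0$ and $v_{J+1}=g$. Then $|v_l|\le1$ and

$$\sup_t\Big|\int_0^t(g-v_l)\Big|\lesssim h_l^\beta,\qquad-1\le l\le J+1.\tag{4.2}$$

For $l\ge0$ this holds by construction. For $l=-1$ it follows from $|g_*|+\omega_{[0,1)}\lesssim\varepsilon$.

For $0\le l\le J$, the Haar expansion of $v_l$ consists of $g_*$ and the terms of $g$ indexed by the bisected intervals. Hence

$$\|v_l\|_2^2\le\varepsilon^2+4\sum_{I:\,\omega_I>h_l^\beta}\frac{\omega_I^2}{|I|}.$$

Multiply by $h_l^d$, sum over $l$, and recall that $2+d/\beta=q'$. By (4.1) and (2.2),

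$$\sum_{l=0}^{J+1}h_l^d\|v_l\|_2^2\lesssim h_0^d\varepsilon^2+\sum_I\frac{\omega_I^{2+d/\beta}}{|I|}+h_{J+1}^d\lesssim\kappa.\tag{4.3}$$

Now define

$$D(t,z)=\sum_{l=0}^{J+1}\big(v_l(t)-v_{l-1}(t)\big)\chi(z/h_l).$$

On the annulus $h_{l+1}\le|z|\le h_l$, $0\le l\le J+1$, this is a convex combination of $v_{l-1}$ and $v_l$. For $|z|\le h_{J+2}$ it equals $g$. So $|D|\le1$, and (4.3) gives the bound on $\iint D^2$.

By (4.2), $\int_0^tD(s,z)\,ds=\sum_lc_l\chi(z/h_l)$ with $|c_l|\lesssim h_l^\beta$. Its derivatives of order less than $\beta$ are bounded by geometric series. If $\beta$ is an integer, the derivatives of order $\beta$ of the summands are uniformly bounded and vanish outside disjoint annuli, so their sum is bounded. Otherwise put $\beta_0=\beta-\lfloor\beta\rfloor\in(0,1)$. The increments of the derivatives of order $\lfloor\beta\rfloor$ are then

$$\lesssim\sum_lh_l^{\beta_0}\min(1,|z-z'|/h_l)\lesssim|z-z'|^{\beta_0}.\qquad\square$$

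We now describe the laws used for the lower bounds. Choose $z_1,\dots,z_M\in\Delta$ at mutual distances above $2h_0$, with $\log M\gtrsim\log n$. Let $D$ take values in $[-1,1]$, vanish for $|z|\ge h_0$, and satisfy the $C^\beta$ bound of Lemma 4.1. Put $b=(1-\gamma)/2$, and let $a\in(0,1)$ be a small constant.

Under $P_k$, $1\le k\le M$, the covariate is uniform on $U$, $\eta=j$, and $C$ is an independent uniform variable on $[3,4]$. Given $Z=z$, the time $X$ has density

$$b\big(1+aD(t,z-z_k)\big),\qquad0\le t\le1,$$

and its remaining mass is at $2$. The law $P_0$ corresponds to $D=0$. For $a$ small enough all these laws belong to $\mathcal P$, and under $P_k$

$$r_\psi(1,z)=b\int_0^1\psi+ab\int_0^1\psi(t)D(t,z-z_k)\,dt.\tag{4.4}$$

**Theorem 4.1** *Uniformly in $\psi\in L^1[0,1]$,*

$$R_n(\psi)\asymp\mathcal K(\varepsilon,\psi).$$

*In particular, $R_n(\psi)=O(\varepsilon)$ if $\psi\in W^{\theta,q}$, and $R_n(\psi)/\varepsilon\to\infty$ otherwise.*

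**Proof.** The upper bound is Theorem 3.2. For the lower bound, note that $\mathcal K(\varepsilon,\cdot)$ is a seminorm on $L^1$, dominated by both $\|\cdot\|_1$ and $\varepsilon\|\cdot\|_{(q)}$. The Hahn–Banach theorem provides $g\in L^\infty$ with

$$\int\psi g=\mathcal K(\varepsilon,\psi),\qquad\Big|\int\phi g\Big|\le\mathcal K(\varepsilon,\phi)\quad\text{for all }\phi\in L^1.$$

Thus $|g|\le1$, and testing on finite Haar sums gives $\|g\|_{(q')}\le\varepsilon$.

Take $D$ from Lemma 4.1. By (4.4), the regression functions of $P_1,\dots,P_M$ are at mutual sup-distance at least $ab\,\mathcal K(\varepsilon,\psi)$. For one observation, the chi-square divergence of $P_k$ from $P_0$ is at most

$$\frac{a^2}{|U|}\int\Big[b\int_0^1D^2dt+\frac{b^2}{1-b}\Big(\int_0^1D\,dt\Big)^2\Big]dz\lesssim a^2\kappa .$$

So the Kullback–Leibler divergence of $P_k^{\otimes n}$ from $P_0^{\otimes n}$ is $\lesssim a^2\log n$, which is at most $\frac14\log M$ for small $a$. By Fano's inequality, any rule for identifying $k$ has average error probability at least $3/4-\log2/\log M\ge1/2$. Hence $R_n(\psi)\ge ab\,\mathcal K(\varepsilon,\psi)/4$.

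Finally, $\mathcal K(\delta,\psi)/\delta$ increases as $\delta\downarrow0$ and is at most $\|\psi\|_{(q)}$. If it stays bounded, then $\psi$ is an $L^1$ limit of functions bounded in $\|\cdot\|_{(q)}$. Fatou's lemma then gives $\|\psi\|_{(q)}<\infty$. $\square$

We next show that changing the weights in (2.3) cannot replace the use of several bandwidths. A *weighted average* is an estimator of the form

$$\hat r(z)=\sum_{i=1}^nw_i(z)\frac{V_i}{\Gamma_i(z)},\qquad V_i=\psi(Y_i)\mathbf 1(Y_i\le1,\xi_i=j).$$

Here the $w_i(z)$ are arbitrary real measurable functions of $z,Z_1,\dots,Z_n$. The $\Gamma_i(z)$ are any statistics equal to one when no observation is censored in $[0,1]$. This covers kernel, local polynomial, spline and nearest neighbour weights, with local or pooled product-limit corrections. Let $R_n^W(\psi)$ be the minimax risk over $\mathcal P$ among weighted averages.

**Theorem 4.2** *For $\psi\in L^1$ and $\kappa^{1/d}\le h\le h_0$,*

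$$R_n^W(\psi)\gtrsim\min\big\{\mathcal K_V(h^\beta,\psi),\ \|\psi\|_1(\kappa/h^d)^{1/2}\big\}.\tag{4.5}$$

*Moreover, $R_n^W(\psi)=O(\varepsilon)$ if and only if $\psi$ agrees almost everywhere with a function of bounded variation.*

**Proof.** Write $A=\mathcal K_V(h^\beta,\psi)$, which we may assume positive. As above, there is $g$ with $|g|\le1$, $\int\psi g=A$ and $|\int\phi g|\le h^\beta\|\phi\|_V$ for all $\phi$. In particular $|\int_0^tg|\le2h^\beta$, so the laws $P_k$ can be built from $D(t,z)=g(t)\chi(z/h)$.

Under these laws, $\hat r(z)=\sum_iw_i(z)V_i$. Let $R$ be its largest risk over $P_0,\dots,P_M$, and set

$$\chi_{ki}=\chi\big((Z_i-z_k)/h\big),\qquad\Sigma_k=\sum_iw_i(z_k)\chi_{ki}.$$

The covariates have the same law under $P_0$ and $P_k$. Given the covariates, the two biases at $z_k$ differ by $abA(\Sigma_k-1)$. Jensen's inequality gives $abA\,\mathbb E|\Sigma_k-1|\le2R$. So either $R\ge abA/4$, which proves (4.5), or

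$$\mathbb E|\Sigma_k-1|\le1/2\quad\text{for all }k.\tag{4.6}$$

Assume (4.6). Let $\sigma_i$ be independent random signs, write $\mathbb E_\sigma$ for expectation over them alone, and put $\Phi=\max_k|\sum_iw_i(z_k)\sigma_i|$. Under $P_0$ the $V_i$ are independent of the covariates. Let $V_i'$ be independent copies. Symmetry and Jensen's inequality give

$$2R\ge\mathbb E\max_k\Big|\sum_iw_i(z_k)(V_i-V_i')\Big|\ge\mathbb E|V_1-V_1'|\;\mathbb E\Phi\ge b(1-b)\|\psi\|_1\,\mathbb E\Phi.\tag{4.7}$$

To bound $\mathbb E\Phi$ from below, take $\zeta=c(\kappa/h^d)^{1/2}$ with a small constant $c\le1$, and define

$$\ell_k=\prod_i(1+\zeta\chi_{ki}\sigma_i)\ge0,\qquad\bar\ell=\frac1M\sum_k\ell_k.$$

The bumps have disjoint supports, so $\mathbb E_\sigma\ell_k\ell_{k'}=1$ for $k\ne k'$. Also $\mathbb E\ell_k^2\le\exp(O(n\zeta^2h^d))\le M/4$ for small $c$. Hence $\mathbb E\bar\ell^2\le5/4$. Since $\mathbb E_\sigma\bar\ell^2\ge1$, the event $\mathcal E=\{\mathbb E_\sigma\bar\ell^2\le2\}$ has probability at least $3/4$.

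For a Rademacher sum in any normed space, the $L^2$ norm is at most $\sqrt2$ times the $L^1$ norm (Latała and Oleszkiewicz (1994)). Since $\mathbb E_\sigma[\ell_k\sum_iw_i(z_k)\sigma_i]=\zeta\Sigma_k$, we obtain on $\mathcal E$

$$\frac\zeta M\sum_k|\Sigma_k|\le\mathbb E_\sigma[\bar\ell\,\Phi]\le\sqrt2\,(\mathbb E_\sigma\Phi^2)^{1/2}\le2\,\mathbb E_\sigma\Phi .$$

By (4.6), $\mathbb E[|\Sigma_k|\mathbf 1_{\mathcal E}]\ge1/4$. Thus $\mathbb E\Phi\ge\zeta/8$, and (4.7) proves (4.5).

If $\psi$ has no version of bounded variation, Helly's theorem implies $\mathcal K_V(\delta,\psi)/\delta\to\infty$ as $\delta\downarrow0$. Taking $h=h_0/x$ gives $\liminf R_n^W(\psi)/\varepsilon\gtrsim x^{d/2}\|\psi\|_1$ for every fixed $x\ge1$. So the ratio tends to infinity.

Conversely, let $\psi$ have bounded variation. In (2.3), replace $\bar G_n$ by $\max(\bar G_n,\gamma/2)$, and set the weights to zero when $\sum_i|W_i(z)|$ exceeds a large constant. This weighted average is bounded, and it equals (2.3) on the event used in the proof of Theorem 3.1. Its risk is therefore $O(\varepsilon)$. $\square$

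The following bound is convenient for evaluating $\mathcal K$. Since $|\psi_I-\phi_I|\le\|\psi-\phi\|_1$, every finite set $\mathcal A$ of dyadic intervals satisfies

$$\mathcal K(\varepsilon,\psi)\ge\frac12\min\Big\{\min_{I\in\mathcal A}|\psi_I|,\ \varepsilon\Big(\sum_{I\in\mathcal A}\frac{|\psi_I|^q}{|I|}\Big)^{1/q}\Big\}.\tag{4.8}$$

We finally remove the truncation of time. The integrand $\psi/\bar G$ in (2.1) may then have unbounded variation even for $\psi=1$. For $\lambda\in(0,1)$, we replace A1 and A4 by the following condition.

**A5.** $B^{-1}e^{-t}\le\bar H(t|z)\le Be^{-t}$ and $\bar G(t|z)\ge B^{-1}e^{-\lambda t}$ for $t\ge0$ and $z\in U$.

When $X$ and $C$ are exponential with rates $1-\lambda$ and $\lambda$, the censored proportion is $\lambda$.

**Theorem 4.3** *Let $\nu\ge0$. Let $R_n^\infty$ be the sup-norm minimax risk for $\mathbb E[X^\nu\mathbf 1(\eta=j)|Z=z]$ over the laws satisfying A2, A5, and A3 for all $t\ge0$. With constants that also depend on $\lambda$ and $\nu$:*

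- *if $\lambda<\beta/(2\beta+d)$, then $R_n^\infty\asymp\varepsilon$;*
- *if $\lambda=\beta/(2\beta+d)$, then $R_n^\infty/\varepsilon\to\infty$;*
- *if $\lambda>\beta/(2\beta+d)$, then $R_n^\infty\asymp(\log n)^\nu\kappa^{\beta(1-\lambda)/(\beta+d)}$.*

**Proof.** *Lower bound.* Let $X$, $C$, $Z$ be independent, with $X$ and $C$ exponential as above and $Z$ uniform on $U$. Given $X=t$ and $Z=z$, let $\eta=j$ with probability $\frac12(1+aD(e^{-t},z-z_k))$, and let $\eta$ be another fixed cause otherwise. Then

$$H^{(j)}(t|z)=\frac{1-\lambda}2\int_{e^{-t}}^1\big(1+aD(u,z-z_k)\big)\,du.$$

The other cause has the same formula with $-a$ in place of $a$, while $H$ and $H^{(0)}$ do not depend on $z$. For $D$ as in Lemma 4.1 and small $a$, the assumptions hold. The chi-square divergence from the case $D=0$ is $\lesssim a^2\kappa$. The target equals

$$\frac{1-\lambda}2\int_0^1\psi^*(u)\big(1+aD(u,z-z_k)\big)\,du,\qquad\psi^*(u)=u^{-\lambda}\log^\nu(1/u).$$

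The proof of Theorem 4.1 therefore gives $R_n^\infty\gtrsim\mathcal K(\varepsilon,\psi^*)$.

Let $I_k=[0,2^{-k})$. For $u<2^{-k-1}$ we have $\psi^*(u+2^{-k-1})\le2^{-\lambda}\psi^*(u)$, so

$$\psi^*_{I_k}\gtrsim(k+1)^\nu2^{-k(1-\lambda)}.$$

Apply (4.8) to $\{I_0\}$, and then to $\{I_k\}$ with $2^{-k}\asymp\varepsilon^q=\kappa^{\beta/(\beta+d)}$. This gives the first and third lower bounds. In the critical case $q(1-\lambda)=1$, so $\sum_k2^k|\psi^*_{I_k}|^q=\infty$ and $\mathcal K(\varepsilon,\psi^*)/\varepsilon\to\infty$.

*Upper bound.* Put $\delta_k=\varepsilon e^{k/q}$. Let $N$ be the largest $k$ with $\delta_k\le c_0$, where $c_0\le1$ is a small constant. For $0\le k\le N$, let $l(k)$ be the largest $l$ with $h_l\ge h_0e^{-k/(2\beta+d)}$. Then

$$h_{l(k)}^\beta\lesssim e^{-k}\delta_k,\qquad\kappa h_{l(k)}^{-d}\le e^{-k}\delta_k^2\le1,$$

and in particular $l(k)\le J$.

Apply Lemma 3.1 on $[0,\infty)$, for each cause, to the single function $\psi_{l(k)}=\mathbf 1_{(k,\infty)}$. Take for $\rho$ a large multiple of $e^{-k}\delta_k$. By A5 and the last display, (3.2) holds and no clipping occurs. The conclusions hold for all $k\le N$ simultaneously, with probability at least $1-n^{-2}$.

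Consider the Nadaraya–Watson estimators with bandwidth $h_{l(k)}$ computed from the individuals with $Y_i>k$. Since $f(z)\bar H(k|z)\gtrsim e^{-k}$, they estimate the subdistribution functions of $(Y-k,\xi)$, given $Y>k$ and $Z=z$, uniformly within $O(\delta_k)$. Their variations are bounded, by A5 and the deviation bound for $|K|$.

Given $Y>k$ and $Z$, censoring is still independent, and A1 holds with $\gamma=1/(eB^2)$. For $c_0$ small enough, Lemma 3.2 and (3.1) show that the corresponding estimators (2.3) of

$$p^{[k]}=\mathbb P[X>k+1\mid X>k,Z=z],\qquad r^{[k]}=\mathbb E[X^\nu\mathbf 1(X\le k+1,\eta=j)\mid X>k,Z=z]$$

have errors $O(\delta_k)$ and $O((k+1)^\nu\delta_k)$. Here $\hat p^{[k]}$ is one minus the sum of the $m$ estimated incidences.

As $p^{[i]}\ge\gamma$ and $\sum_{i<k}\delta_i\lesssim\delta_k$, we get

$$\prod_{i<k}\hat p^{[i]}=\bar F_X(k|z)\big(1+O(\delta_k)\big).$$

By A5, $\bar F_X(k|z)\le B^2e^{-(1-\lambda)k}$. The target is $\sum_{k\ge0}\bar F_X(k|z)r^{[k]}$. Hence the estimator $\sum_{k\le N}\hat r^{[k]}\prod_{i<k}\hat p^{[i]}$ has uniform error

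$$\lesssim\sum_{k\ge0}(k+1)^\nu e^{-(1-\lambda)k}\min(\varepsilon e^{k/q},1).$$

This is $O(\varepsilon)$ if $1-\lambda>1/q$, and $O((\log n)^\nu\varepsilon^{q(1-\lambda)})$ if $1-\lambda<1/q$. Note that $1-1/q=\beta/(2\beta+d)$. The target is bounded over the model, so clipping the estimator gives the same bounds in mean. $\square$

## 5 Concluding remarks

Formula (1.1) gives explicit rates for singular and for oscillating transformations. For $0<s<1$, let $\varphi_s(t)=\sum_{k\ge1}2^{-ks}\cos(2\pi2^kt)$ be the Weierstrass function. It is Hölder of order $s$, hence of finite $1/s$-variation.

**Corollary 5.1** *For $0<s<1$, with constants that also depend on $s$, the risks are as follows.*

| $\psi(t)$ | exact order of $R_n(\psi)$ | lower bound for $R_n^W(\psi)$ |
|---|---|---|
| $\log t$ | $\varepsilon$ | $\varepsilon(\log n)^\theta$ |
| $t^{s-1}$, $s\ne1/q$ | $\varepsilon^{\min(1,qs)}$ | $\kappa^{s\beta/(2s\beta+d)}$ |
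| $t^{s-1}$, $s=1/q$ | $\varepsilon(\log n)^{1/q}$ | $\kappa^{s\beta/(2s\beta+d)}$ |
| $\varphi_s(t)$, $s\ne\theta$ | $\varepsilon^{\min(1,s/\theta)}$ | $\kappa^{s\beta/(2s\beta+d)}$ |

*Moreover $R_n(\varphi_\theta)/\varepsilon\to\infty$. Hence the range $p<1+2\beta/d$ and both rates in Theorem 3.2(ii) are sharp.*

**Proof.** By (4.8), $\mathcal K(\varepsilon,\psi)\gtrsim\varepsilon$ for each function in the table.

For $t^{s-1}$, the coefficient on $[i2^{-k},(i+1)2^{-k})$ has modulus $\asymp2^{-ks}(i+1)^{s-2}$. The same holds for $\log t$ with $s=1$. So level $k$ contributes $\asymp2^{k(1-qs)}$ to $\|\psi\|_{(q)}^q$, and this norm is finite when $qs>1$.

When $qs\le1$, let $\phi$ be the Haar sum over the levels $k<N$, where $2^{-N}\asymp\varepsilon^q$. Then $\|\psi-\phi\|_1\lesssim2^{-Ns}$, which gives the upper bounds. The lower bounds follow from (4.8), with $\mathcal A=\{I_N\}$ if $qs<1$ and $\mathcal A=\{I_k:k\le N/2\}$ if $qs=1$.

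For $\varphi_s$, the upper bounds come from Theorem 3.2(ii). The coefficients of $g_k(t)=\cos(2\pi2^kt)$ on intervals of length $2^{-i}$ vanish for $i<k$ and are $O(2^{k-2i})$ for $i\ge k$. Summing over the levels gives

$$\|g_k\|_{(q')}\lesssim2^{-k\theta},\qquad\Big\|\sum_{k=1}^N2^{k\theta}g_k\Big\|_{(q')}\lesssim N^{1/q'}.$$

With $2^{-k\theta}\asymp\varepsilon$, the first bound yields $\mathcal K(\varepsilon,\varphi_s)\gtrsim\int\varphi_sg_k\asymp\varepsilon^{s/\theta}$. The second function has integral $N/2$ against $\varphi_\theta$. Hölder's inequality then forces $\|\varphi_\theta\|_{(q)}=\infty$.

For the last column, (3.1) gives $\mathcal K_V(\delta,\psi)\ge\int\psi g$ whenever $|g|\le1$ and $\sup_t|\int_0^tg|\le\delta$. Take $g=\pm\mathbf 1_{[0,\delta]}$, or $g=g_k$ with $\delta/2<2^{-k}\le\delta$. This gives $\mathcal K_V(\delta,\psi)\gtrsim\delta\log(1/\delta)$ for the logarithm, and $\mathcal K_V(\delta,\psi)\gtrsim\delta^s$ in the other cases. Apply (4.5) with $h=h_0(\log n)^{-2/(2\beta+d)}$ and $h=\kappa^{1/(2s\beta+d)}$ respectively. $\square$

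Take one covariate and $\beta=2$, so that the critical space is $W^{1/5,\,5/3}$. For $\psi=\varphi_{1/4}$, the bumps used in Theorem 4.2 show that the regression functions of the model are unbounded in every Hölder space of order above $1/2$. No weighted average converges faster than $(\log n/n)^{1/4}$, yet (2.4) converges at the rate $(\log n/n)^{2/5}$.

In the same setting, the critical censoring proportion of Theorem 4.3 is $2/5$. Without covariates, the classical condition $\int dF_X/\bar G<\infty$ (Gill (1983)) corresponds to the threshold $1/2$.

The lower bounds of Theorems 4.1 and 4.2 use no censoring, so both characterizations also hold for uncensored regression. Our estimators require $\beta$ and the constants of the model to be known, and Theorem 4.2 does not cover weights chosen from the responses. We have not addressed adaptation, exact constants, or the exact logarithmic factor in the critical case of Theorem 4.3.
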